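# Flowtime-Optimal Multi-Agent Path Finding on 2D Grids with Bounded Delay and Few Agents Against the Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Agent Path Finding (MAPF) on 2D grids, it is NP-hard to decide whether all agents can follow shortest paths without waiting. Geft (2023) showed that this question becomes easy when every agent travels down and right. He left open what happens when the optimal flowtime exceeds the sum of the agents' distances by some $\Delta>0$. We determine the parameterized complexity of this problem, and of its extension in which $k$ agents cannot reach their targets by down and right moves.

On a grid with $n$ cells and arbitrary obstacles, we find a flowtime-optimal solution of any solvable instance in time $n^{O(k+\Delta+1)}$. The number of agents is unrestricted, and all of them may wait and move in all four directions. Unless FPT = W[1], neither parameter can be removed from the exponent, even on obstacle-free grids. For $k=0$, it is W[1]-hard in $\delta$ to distinguish $\Delta\le\delta$ from $\Delta>F(\delta)$, for every computable $F$ with $F(\delta)\ge\delta$. This holds even if we are told which agents should wait. Deciding whether $\Delta=0$ is W[1]-hard in $k$, and an exponent $o(k)$ would give the same exponent for $k$-Clique.

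## 1 Introduction

MAPF asks for collision-free paths that take a set of agents to their targets on a graph (Stern et al. 2019). We study its most common environment, the 2D grid, under the *flowtime* objective, which is the sum of the agents' arrival times.

The sum of the agents' individual distances is a lower bound on flowtime. We write $\Delta$ for the gap between this bound and the optimum. Solvers such as Conflict-Based Search (Sharon et al. 2015) and Increasing Cost Tree Search (Sharon et al. 2013) start at the bound and work upward. It is therefore natural to ask when a small $\Delta$ makes an instance easy.

### Previous work and remaining questions

Flowtime minimization is NP-hard on planar graphs (Yu 2016) and on grids with holes (Banfi, Basilico, and Amigoni 2017). Geft (2023) proved that on such grids it is already NP-hard to decide whether $\Delta=0$, with agents that use three directions. He also gave a polynomial algorithm for this question when the agents use only down and right moves. In contrast, minimizing total distance is NP-hard with these two directions (Geft and Halperin 2022).

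Most parameterized algorithms for MAPF bound the number of agents. Examples include algorithms for obstacle-free grids (Eiben, Ganian, and Kanj 2023), for tree-like graphs (Fioravantes et al. 2024), and for discretized simple polygons (Deligkas et al. 2026). These concern makespan or total distance. Bentert et al. (2026) parameterize makespan *below* the sum of distances, for agents that enter the graph and later disappear. None of these results covers flowtime with many agents and many obstacles. Geft's algorithm does, but it tolerates no wait and no move in a third direction. This leaves two questions.

**Positive delay.** Geft (2023) singles out $\Delta$ as a candidate parameter for agents that travel in the same general direction. The question **(Q1)** is whether such instances can be solved in polynomial time for each fixed $\Delta$, or even in time $f(\Delta)\cdot n^{O(1)}$.

**Agents against the flow.** Call an agent *stray* if it has no path to its target that uses only down and right moves. Geft's reduction uses unboundedly many stray agents, and his algorithm allows none. The question **(Q2)** is how many stray agents it takes to make the problem hard.

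### Contribution

We answer both questions; see Table 1. With $k$ stray agents, an optimal solution can be found in time $n^{O(k+\Delta+1)}$ (Theorem 3). Thus no fixed amount of delay and counterflow makes MAPF on grids NP-hard, however many other agents and obstacles there are (unless P = NP).

| Stray agents | Delay | Complexity | Reference |
|---|---|---|---|
| $k=0$ | $\Delta=0$ | polynomial | Geft (2023) |
| unbounded | $\Delta=0$ | NP-hard | Geft (2023) |
| parameter | parameter | $n^{O(k+\Delta+1)}$ | **Theorem 3** |
| $k=0$ | parameter | W[1]-hard, even to approximate $\Delta$ | **Theorem 1** |
| parameter | $\Delta=0$ | W[1]-hard | **Theorem 2** |

*Table 1: Flowtime on 2D grids with an unrestricted number of agents.*

The algorithm cuts space-time into diagonal slices, which we call *waves*, and processes one wave at a time. A sweep over time steps must remember every agent. A sweep over waves must remember only the stray and the delayed ones. In fact it remembers only those that cross the current boundary between waves. We obtain an algorithm for all solutions of bounded *width*, a class that allows unbounded delay and unboundedly many stray agents.

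The hardness results show that the dependence on both parameters is necessary unless FPT = W[1]. In particular, $\Delta$ does not give fixed-parameter tractability for two directions, even if we accept a total delay that is any computable function of the optimum.

We build on several earlier ideas. Geft (2023) observed that undelayed agents starting on different diagonals interact only through their targets. Routing within one wave adapts the extremal-path method that he uses, and that Akhoondian Amiri et al. (2014) developed for upward planar graphs. Tracking a few paths along a sweep goes back to Fortune, Hopcroft, and Wyllie (1980). Enforcing equality by a cycle of inequalities is a standard device in W[1]-hardness proofs.

## 2 Problem Definition

Let $G$ be a connected subgraph of the 2D grid with $n$ cells. Cells have coordinates $(x,y)$, where $y$ increases downward. There are $N$ agents, with distinct starts $s_i$ and distinct targets $g_i$. We allow $s_i=g_i$. In each time step an agent waits or moves to an adjacent cell.

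A *solution* gives each agent a timed path from $s_i$ at time $0$ to $g_i$ at an *arrival time* $T_i$. The agent stays at $g_i$ from then on. No two agents may occupy a cell at the same time (a *vertex conflict*) or exchange cells along an edge (an *edge conflict*).

The *flowtime* is $\sum_i T_i$ and the *makespan* is $\max_i T_i$. Let $d_i$ be the distance from $s_i$ to $g_i$. The *delay* of agent $i$ is $T_i-d_i$, and $\Delta$ is the minimum total delay of a solution. We set $\Delta=\infty$ if there is no solution. A solution with total delay $0$ is *individually optimal*.

**Levels and waves.** The *level* of a cell is $h(x,y)=x+y$. Right and down moves are *forward*, and left and up moves are *backward*. A *forward path* uses only forward moves and may consist of a single cell. An agent is *stray* if there is no forward path from $s_i$ to $g_i$, and $k$ is the number of stray agents. By symmetry, any two perpendicular directions could serve as the forward ones.

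An agent at cell $v$ at time $t$ is in *wave* $t-h(v)$. Two agents that visit the same cell in the same wave do so at the same time.

**Observation 1.**

(a) A forward move leaves an agent's wave unchanged. A wait increases it by $1$, and a backward move increases it by $2$.

(b) Two vertex-disjoint forward paths have the same left-to-right order on every level that both meet.

Part (a) is immediate. For (b), the difference of the $x$-coordinates changes by at most $1$ per level and is never $0$.

**Width.** Agent $i$ starts in wave $a_i=-h(s_i)$ and arrives in wave $b_i=T_i-h(g_i)$. The *width* of a solution is
$$\max_{\varphi}\ |\{i: a_i\le\varphi<b_i\}|.$$
Define $\kappa$ by the same formula with $d_i$ in place of $T_i$, so that it depends only on the instance. An agent that is not stray has $d_i-h(g_i)=a_i$, and hence $\kappa\le k$. A solution with total delay $\delta$ delays at most $\delta$ agents, so

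$$\text{its width is at most }\kappa+\delta. \tag{1}$$

We use standard notions of parameterized complexity (Cygan et al. 2015) and write $[q]=\{1,\dots,q\}$.

## 3 Hardness Results

Both reductions produce obstacle-free rectangular grids. Agents whose start equals their target take the place of obstacles.

**Theorem 1.** *Given a binary CSP with $m$ constraints and an integer $M\ge1$ in unary, one can construct in polynomial time a MAPF instance with the following properties. The grid is obstacle-free, there are no stray agents, and $K\le 9m$ agents are marked.*

*(i) If the CSP is satisfiable, there is a solution without backward moves in which the marked agents have delay $1$ and all others have delay $0$.*

*(ii) Otherwise, every solution has total delay at least $M$.*

*Hence, for every computable $F$ with $F(\delta)\ge\delta$, distinguishing $\Delta\le\delta$ from $\Delta>F(\delta)$ on these instances is W[1]-hard in $\delta$. This holds whether or not backward moves are allowed.*

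**Theorem 2.** *Deciding whether $\Delta=0$ is W[1]-hard in the number $k$ of stray agents, even on obstacle-free grids and with only right, down and up moves. An algorithm with running time $f(k)\,n^{o(k)}$ would solve $k$-Clique on $r$-vertex graphs in time $f(k)\,r^{o(k)}$.*

### 3.1 Hardness in the delay

**Binary CSP.** An instance has variables with values in $[q]$, and $m$ constraints. Each constraint lists the allowed pairs of values for two variables. The problem is W[1]-hard in $m$, since a clique of size $r$ is described by $\binom r2$ constraints.

We may assume that every variable occurs in a constraint and that no list is empty. By enlarging $q$ and repeating pairs, we may also assume that each list has exactly $q$ entries.

Consider a constraint on variables $\xi_u,\xi_v$ with list $(\pi(r),\pi'(r))_{r\in[q]}$. Introduce a new variable $\xi_0$ and six *selectors* $\xi_1,\dots,\xi_6$, all with values in $[q]$. Replace the constraint by

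$$\xi_1\le\xi_2\le\dots\le\xi_6, \tag{2}$$

$$\xi_6\le\xi_0\le\xi_1,\qquad \pi(\xi_2)\le\xi_u\le\pi(\xi_3),\qquad \pi'(\xi_4)\le\xi_v\le\pi'(\xi_5). \tag{3}$$

These inequalities hold exactly when $\xi_0,\dots,\xi_6$ have a common value $r$ and $(\xi_u,\xi_v)=(\pi(r),\pi'(r))$. The resulting system has $K\le9m$ unknowns.

Each selector $\alpha$ occurs in exactly one inequality of (3), together with one variable $\beta$. We call $\alpha$ *lower* if this inequality has the form $\pi_\alpha(\xi_\alpha)\le\xi_\beta$, and *upper* if it has the form $\xi_\beta\le\pi_\alpha(\xi_\alpha)$.

**Reduction outline.** Each unknown becomes a marked agent, called a *token*, that has to wait exactly once. Waiting moves the token to the next wave. There it takes a new place in the left-to-right order, and this place encodes its value. Pairs of other agents form *gates*, which limit how many tokens can pass between them. Any delay beyond the tokens' single waits holds up a train of $M$ agents. We first describe the logic without the geometry.

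**Gate systems.** A *gate system* has $K$ tokens. Token $\alpha$ has:

- a *home wave* $\varphi_\alpha\in\{0,1\}$;
- an integer *home position* $\eta_\alpha$;
- an interval of *slots* $I_\alpha=\{o_\alpha+1,\dots,o_\alpha+q\}$.

All home positions and slot intervals are pairwise disjoint.

The system also has a sequence of gates $(\psi_j,J_j,c_j)$, for $j\in[L]$. Here $\psi_j\in\{0,1,2\}$ is a wave, $J_j$ is a nonempty integer interval, and $c_j\in\{0,\dots,K\}$ is a capacity. For every token $\alpha$, the sequence must contain its *exit gate* $(\varphi_\alpha,\{\eta_\alpha\},0)$.

A *schedule* gives each token a value $\xi_\alpha\in[q]$ and a number $\tau_\alpha\in\{0,\dots,L\}$. At gates $j\le\tau_\alpha$, the token is *at home*, in wave $\varphi_\alpha$ and position $\eta_\alpha$. At later gates it is in wave $\varphi_\alpha+1$ and position $o_\alpha+\xi_\alpha$. The schedule is *valid* if, at each gate $j$, at most $c_j$ tokens are in wave $\psi_j$ with a position in $J_j$.

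**Lemma 1.** *One can construct in polynomial time a gate system with $K$ tokens that has a valid schedule if and only if the CSP is satisfiable.*

*Proof.* Create a token for each unknown. Variables have home wave $0$ and selectors have home wave $1$. Place the following on the integer line, from left to right:

1. the homes of the lower selectors;
2. the slot intervals of the variables;
3. the homes of the upper selectors;
4. the slot intervals of the selectors, with the six of each constraint consecutive and in order;
5. the homes of the variables.

Define $\rho_\alpha(r)=\pi_\alpha(r)$ for a lower selector and $\rho_\alpha(r)=q+1-\pi_\alpha(r)$ for an upper one. The gates come in three groups.

*Group 1* consists of the exit gates of the variables.

*Group 2* treats the selectors one at a time. On each side, selectors whose homes are closer to the variables' slots come first. Let $\alpha$ be a selector and $\beta$ its variable. Let $n^-$ and $n^+$ count the variables whose slots lie to the left and to the right of $I_\beta$. For $t=1,\dots,q$, first add *test $t$*, which is
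$$\big(1,\ [\eta_\alpha,\ o_\beta+t-1],\ 1+n^-\big)\quad\text{if $\alpha$ is lower,}$$
$$\big(1,\ [o_\beta+q+2-t,\ \eta_\alpha],\ 1+n^+\big)\quad\text{if $\alpha$ is upper.}$$
Directly after test $t$, add the *barrier* $(2,\{o_\alpha+r\},0)$ for each $r$ with $\rho_\alpha(r)=t$. After all $q$ rounds, add the exit gate of $\alpha$.

*Group 3* contains the gate $(2,[o_\alpha+t,\ o_{\alpha'}+t-1],1)$ for each $t=2,\dots,q$ and each two consecutive selectors $\alpha,\alpha'$ of a constraint.

Suppose that a schedule obeys all exit gates. During group 2, all variables are then in their slots. During the tests of $\alpha$, all other selectors with homes in the tested interval have left wave $1$. Thus test $t$ fails exactly when $\alpha$ is at home and

- $\xi_\beta<t$, if $\alpha$ is lower;
- $\xi_\beta>q+1-t$, if $\alpha$ is upper.

During group 3 all selectors are in their slots, and this group is obeyed exactly when (2) holds.

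In a valid schedule, $\alpha$ is still at home at the barrier of its chosen slot. It is therefore at home at test $\rho_\alpha(\xi_\alpha)$. Since that test succeeds, the inequality of $\alpha$ in (3) holds. So the values satisfy (2) and (3).

Conversely, take values that satisfy (2) and (3). Let the variables leave home before the first gate. Let each selector leave directly after the barrier of its chosen slot. All exit gates and barriers are obeyed, and so is group 3. A selector $\alpha$ is at home only at its tests $t\le\rho_\alpha(\xi_\alpha)$, and these succeed by (3). ∎

**The details.** We now turn a gate system into a MAPF instance. Stage $0$ is followed by stages $1,2,\dots$ of three kinds. For each gate in turn, there are $K$ *free stages*, one reserved for each token, and then a *gate stage*. After the last gate stage there is a *final stage* for each token.

The moving agents are the following. Each has a starting wave and a real *position*, and each *belongs to* one stage.

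- *Tokens.* Token $\alpha$ starts in wave $\varphi_\alpha$ with position $\eta_\alpha$. It belongs to its final stage. The tokens are the marked agents.
- *Posts of gates.* Two posts belong to the stage of gate $j$. They start in wave $\psi_j$ with positions $\min J_j-\frac23$ and $\max J_j+\frac23$.
- *Posts of tokens.* Two posts belong to the final stage of $\alpha$. They start in wave $\varphi_\alpha+1$ with positions $o_\alpha+\frac34$ and $o_\alpha+q+\frac14$.
- *Followers.* Tokens and posts are called *leaders*. Consider a leader whose stage has its posts in wave $\psi$. It has $M$ followers, which belong to the same stage, and the $i$-th follower starts in wave $\psi+i$.

Followers have smaller positions than all posts, homes and slots. Within a wave, the followers of one stage are consecutive and ordered like their leaders: left post, token (if any), right post. Break all remaining ties once and for all.

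The $z$-th agent from the left among those starting in wave $\varphi$ starts at the cell $(z-\varphi,-z)$, which has level $-\varphi$.

Let $N_0$ be the number of moving agents, and set $Z=3N_0+7$ and $\Lambda=2Z+M+3$. Stage $\ell$ is located on level $2\Lambda\ell$. Its cell with *offset* $z$ is
$$\langle\ell,z\rangle=(\Lambda\ell+z,\ \Lambda\ell-z).$$

Each leader has a *mouth* on its stage. On a final stage, the left post, the token and the right post have mouth offsets $0$, $3$ and $6$. On the stage of gate $j$, the two posts have mouth offsets $0$ and $c_j+e_j+3$. Here $e_j$ counts the posts of wave $\psi_j$ that lie between these two in the order and belong to later stages.

A leader with mouth $\langle\ell,z\rangle=(x,y)$ has the *pocket* $(x,y),\dots,(x+M,y)$. Its target is $(x+M,y)$, and the target of its $i$-th follower is $(x+M-i,y)$.

The *walls* of this pocket are the cell $(x+M+1,y)$ and two horizontal runs of $M+2$ cells. These runs extend rightward from $\langle\ell,z-1\rangle$ and from $\langle\ell,z+1\rangle$. The pocket can thus be entered only through its mouth. Every wall cell holds an agent whose start and target are that cell.

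**Size of the construction.** The grid is the smallest rectangle that contains all starts, all walls, and all stage cells with offsets $|z|\le Z$. Its size is polynomial in $M$ and the size of the gate system. Every target is weakly below and weakly to the right of its start, so no agent is stray.

**Lemma 2.** *A valid schedule yields a solution as in Theorem 1(i).*

*Proof.* Wall agents never move. Every other agent first moves right to stage $0$, where its offset is its rank $z$. It then travels from stage to stage until it reaches its mouth, and moves right to its target.

Token $\alpha$ waits once, on its free stage preceding gate $\tau_\alpha+1$. This gate exists because the exit gate forces $\tau_\alpha<L$. After the wait, we regard its position as $o_\alpha+\xi_\alpha$.

For each later stage and each wave, we give the agents present offsets that increase with their positions.

- Suppose that a token waits on this stage. In each of its two waves, use consecutive offsets, with the token at $0$.
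- Suppose that the wave contains agents that belong to this stage. Each gets the mouth of its pocket. Agents to their left get offsets $\dots,-3,-2$. Agents to their right get $z+2,z+3,\dots$, where $z$ is the last mouth offset. Other agents lie between them only when they are the two posts of a gate $j$. By validity there are then at most $c_j+e_j$ such agents, and they get offsets from $\{2,\dots,c_j+e_j+1\}$.
- In all other cases, use offsets $\dots,-3,-2$.

All offsets lie in $[-Z,Z]$. An agent that does not belong to a stage has an offset that differs by at least $2$ from each mouth offset of that stage.

To travel from $\langle\ell,z\rangle$ to $\langle\ell+1,z'\rangle$, an agent makes $\Lambda+z'-z$ right moves and then $\Lambda-z'+z$ down moves. After $t$ moves its $x$-coordinate is
$$\Lambda\ell+\min(z+t,\ \Lambda+z').$$
Since both $z$ and $z'$ increase with position, the routes in one wave are disjoint.

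The horizontal part of a route avoids the rows of the pockets and walls of stage $\ell$. The vertical part lies in a column numbered at least $\Lambda\ell+Z+M+3$, which is to the right of all those pockets and walls. Pockets and walls of other stages lie on other levels, except on the level of stage $\ell+1$ itself. There the choice of offsets avoids all walls and all other agents' pockets.

It remains to consider agents that have arrived. The target of the $i$-th follower is occupied from wave $\psi+i$ on. Only its leader and the earlier followers cross it, and they do so in earlier waves. No agent crosses a leader's target. Finally, there are no backward moves and hence no edge conflicts. ∎

**Lemma 3.** *A solution with total delay less than $M$ yields a valid schedule.*

*Proof.* A wall agent has $d_i=0$, so it is on its cell at all times from $M$ on. Walls lie on levels at least $2\Lambda>M$, and moving agents start on levels at most $0$. Hence the walls act as obstacles for the moving agents.

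*Leaders are on time.* Consider a leader of stage $\ell$, whose posts start in wave $\psi$. All its $M$ followers have distance $T=\psi+2\Lambda\ell+M$. At least one of them, say the $i$-th, has no delay. From time $T$ on, this follower seals off the last $i$ cells of the pocket. The $i$ agents with targets there must already be inside. They cannot pass each other, so each is on its target at time $T$.

In particular, the leader is on its target at time $T$, and therefore in wave $\psi$. By Observation 1(a), up to that time a post makes only forward moves, and a token makes forward moves and exactly one wait. Each leader passes through its mouth. By Observation 1(b), the posts of a wave keep their initial order, together with the tokens that have not yet left that wave.

*Gates have the intended capacity.* On the stage of gate $j$, exactly $c_j+e_j$ non-wall cells lie between the two mouths. In wave $\psi_j$, later posts occupy $e_j$ of these cells. Therefore:

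$(*)$ At most $c_j$ tokens pass between the posts of gate $j$, on its stage and in its wave.

*Reading off the schedule.* Let $\lambda_\alpha$ be the level on which token $\alpha$ waits. By $(*)$, this level is smaller than the level of its exit gate. Let $\tau_\alpha$ be the number of gate stages on levels at most $\lambda_\alpha$.

Consider the posts of wave $\varphi_\alpha+1$ that belong to stages on levels greater than $\lambda_\alpha$. Directly after its wait, $\alpha$ is on the same level as all of them. Choose a real number $\theta$ such that those to its left have positions at most $\theta$, and those to its right have positions at least $\theta$.

On its final stage, $\alpha$ passes between its own two posts. By Observation 1(b) it is also between them on level $\lambda_\alpha$. Hence
$$o_\alpha+\tfrac34\le\theta\le o_\alpha+q+\tfrac14.$$
An integer nearest to $\theta$ thus lies in $I_\alpha$. We take it as the slot $o_\alpha+\xi_\alpha$.

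Suppose that this schedule counts $\alpha$ at gate $j$. If $j\le\tau_\alpha$, then $\alpha$ is still in its home wave and $\eta_\alpha\in J_j$, so it passes between the posts of $j$. If $j>\tau_\alpha$, then $\psi_j=\varphi_\alpha+1$ and $o_\alpha+\xi_\alpha\in J_j$. This gives
$$\min J_j-\tfrac23<\theta<\max J_j+\tfrac23.$$
So $\alpha$ is between the posts of $j$ on level $\lambda_\alpha$, and it stays between them up to their stage. In both cases $\alpha$ is one of the tokens counted in $(*)$. The schedule is therefore valid. ∎

*Proof of Theorem 1.* Statements (i) and (ii) follow from Lemmas 1–3. For the last statement, take $\delta=K$ and $M=F(K)+1$. Restricting the moves to down and right preserves both (i) and (ii). ∎

### 3.2 Hardness in the number of stray agents

**Multicolored Clique.** The input is a graph with $k$ classes of $q$ vertices each. We must choose pairwise adjacent vertices, one from each class. This problem is W[1]-hard, and $k$-Clique reduces to it in polynomial time without changing $k$ (Cygan et al. 2015).

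Let $Q=kq$, and number the vertices so that class $i$ is $\{(i-1)q+1,\dots,iq\}$. Number the non-adjacent pairs from different classes by $1,\dots,m$.

**Reduction outline.** One stray agent per class chooses a vertex. For each non-adjacent pair, a forward-moving agent has two routes, and both are blocked exactly when both vertices are chosen. These agents play the role of the clause agents of Yu (2016) and Geft (2023).

**The details.** We use *junctions* $(u,v)\in\mathbb Z^2$, where junction $(u,v)$ is the cell $(4(u+v),\,4(u-v))$. Junctions are joined by three kinds of corridors. Each has length $8$ and is given by its right (R), down (D) and up (U) moves.

| Link | Leads from $(u,v)$ to | Moves |
|---|---|---|
| row | $(u+1,v)$ | R D D R R D D R |
| column | $(u,v+1)$ | R U U R R U U R |
| diagonal | $(u+1,v+1)$ | R R R R R R R R |

Apart from junction cells, two links can share only the cell directly after a common first junction or directly before a common last junction. Any union of links is an induced subgraph of the grid. Indeed, each row or column link has its five middle cells in the interior of its own $4\times4$ square. These cells touch other corridors only at the link's two ends.

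A path of right and down moves cannot traverse a column link in either direction, since this requires an up move or a left move. Between junctions, such a path thus uses only row and diagonal links. Symmetrically, a path of right and up moves uses only column and diagonal links. Agents that start at junctions and follow links without waiting conflict exactly when they are at the same junction at the same time.

Let $H=(m+1)Q$. We build one network of links for each of the following agents.

*Chooser $i$* starts at $((i-1)q+1,\,0)$ and has target $(iq,\,H+q-1)$. Its network is the union of $q$ routes. For $0\le a<q$, route $a$ consists of $a$ diagonal links, $H$ column links, and $q-1-a$ diagonal links. This route *chooses* the vertex $(i-1)q+1+a$, which is the $u$-coordinate of its column links.

*Checker $j$* handles the $j$-th non-adjacent pair $c<c'$. Put $r=c'-c$. The checker starts at $(c-jQ,\,jQ)$ and has target $(Q+1+r,\,jQ+r)$. Its network is the union of two routes. The first takes row links up to $u=Q+1$ and then $r$ diagonal links. The second takes $r$ diagonal links and then row links to the target.

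The grid is the bounding rectangle of all networks. Each cell outside the networks holds an agent whose start and target are that cell. The construction has polynomial size, and the $k$ choosers are the only stray agents.

*Proof of Theorem 2.* In an individually optimal solution, the additional agents never move. Checkers use only right and down moves, and choosers use only right and up moves.

Different choosers use disjoint ranges of $u$ within $[1,Q]$. Their diagonal links have $v<Q$ or $v\ge H$. Checker $j$ uses only $jQ\le v<(j+1)Q$, and its diagonal links have $u\le0$ or $u>Q$. Thus two networks meet only where a line of row links crosses a line of column links. No diagonal link and no target lies at such a junction. Every agent must therefore follow one of its own routes, and all these routes are shortest paths.

At time $8t$, a chooser that has not yet arrived has $v=t$, and a checker $j$ that has not yet arrived has $u=c-jQ+t$. On its first route, the checker crosses the column lines at $v=jQ$. It can meet a chooser only for $t=jQ$, when $u=c$. So this route is blocked exactly when $c$ is chosen. On the second route the crossings have $v=jQ+r$. The same calculation shows that this route is blocked exactly when $c'$ is chosen.

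There are no other conflicts. Hence $\Delta=0$ if and only if the choosers can avoid every non-adjacent pair, that is, if and only if there is a multicolored clique. The reduction is polynomial and preserves $k$, which gives both claims. ∎

## 4 Efficiently Finding Optimal Solutions of Bounded Width

We now prove the algorithmic result.

**Theorem 3.** *Consider MAPF on a connected subgraph of the 2D grid with $n$ cells and any number of agents.*

*(i) Given $w\ge0$, one can find in time $n^{O(w+1)}$ a solution of minimum flowtime among all solutions of width at most $w$, or report that none exists. The same holds for makespan.*

*(ii) Given $\delta\ge0$, one can find in time $n^{O(\kappa+\delta+1)}$ a flowtime-optimal solution if $\Delta\le\delta$, and report $\Delta>\delta$ otherwise.*

*In particular, every solvable instance can be solved flowtime-optimally in time $n^{O(k+\Delta+1)}$.*

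**Preliminaries.** We first handle a single wave. Finding disjoint forward paths is NP-hard in general (Akhoondian Amiri et al. 2014). In our setting, however, almost all paths begin on one level, and this nearly determines their order.

**Lemma 4.** *Let $G'$ be a subgraph of $G$. Consider at most $N$ pairs of cells $(e_i,f_i)$, where all but at most $w$ of the cells $e_i$ lie on one level. In time $O(N^{w+1}n)$, one can find pairwise vertex-disjoint forward paths from $e_i$ to $f_i$ in $G'$, or decide that none exist.*

*Proof.* For disjoint forward paths, write $P\prec P'$ if they meet a common level and $P$ is on the left there. By Observation 1(b), this relation has no cycle of length two.

In fact it is acyclic on every family of disjoint forward paths. Otherwise, take a shortest cycle, and let $P$ be a path on it whose last level $\lambda$ is smallest. Its neighbors $P'\prec P\prec P''$ each share a level with $P$ and end no earlier, so both meet level $\lambda$. Then $P'\prec P''$, which gives a shorter cycle.

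If the required paths exist, some linear order of the pairs therefore extends $\prec$. Among the pairs that start on the common level, this must be the left-to-right order of their first cells. Inserting the other pairs gives at most $N^w$ candidate orders. We try all of them.

For a fixed order, construct $P_1,P_2,\dots$ in turn. When constructing $P_i$, keep only the cells that lie strictly to the right of all earlier paths on their level. If no forward path from $e_i$ to $f_i$ remains, reject the order. Otherwise, start at $e_i$ and move down whenever $f_i$ stays reachable, and right otherwise. This takes $O(n)$ time per path, and the paths produced are disjoint.

The path $P_i$ is weakly to the left of every other available path from $e_i$ to $f_i$. Indeed, to get to the left of $P_i$, another path would have to move down from a common cell at which $P_i$ moves right. Our rule excludes this.

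Suppose that the order extends $\prec$ for some disjoint family $P_1',P_2',\dots$ of the required paths. We show by induction that $P_i$ exists and is weakly to the left of $P'_i$. For $j<i$, the path $P_j$ meets the same levels as $P_j'$ and is weakly to its left. So $P'_i$ is strictly to the right of $P_j$ on their common levels. Thus $P'_i$ is available when $P_i$ is constructed, and the claim follows. ∎

Translate $G$ so that all levels lie in $[n]$. Then all starting waves satisfy $-n\le a_i\le-1$. Write $[v,\varphi]$ for the cell $v$ at time $\varphi+h(v)$. We call this pair a *node* of wave $\varphi$ if that time is nonnegative.

By Observation 1(a), the part of a timed path within one wave is either empty or a forward path. We call it the agent's *trace* in that wave. Consecutive traces are joined by *jumps* of two kinds:

- a wait, $[u,\varphi]\to[u,\varphi+1]$;
- a backward move, $[u,\varphi]\to[v,\varphi+2]$, which *skips* wave $\varphi+1$.

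A jump *spans* $\varphi$ if its tail is in a wave at most $\varphi$ and its head is in a later wave. At most $5n$ jumps span a given $\varphi$. Agent $i$ has exactly one jump spanning $\varphi$ if $a_i\le\varphi<b_i$, and none otherwise.

**Lemma 5.** *A collection of timed paths is conflict-free if and only if the following hold in every wave $\varphi$.*

*(a) The traces are pairwise vertex-disjoint.*

*(b) No trace contains the target of an agent $j$ with $b_j<\varphi$.*

*(c) No trace uses the edge of a backward move that skips $\varphi$.*

*Proof.* Agent $j$ occupies the nodes of its traces and the nodes $[g_j,\varphi]$ with $\varphi>b_j$. Since targets are distinct, (a) and (b) say exactly that there is no vertex conflict.

An edge conflict consists of a backward move $u\to v$ and a forward move $v\to u$ that both begin at some time $t$. The backward move begins in wave $t-h(u)$. The forward move lies in wave $t-h(v)=t-h(u)+1$, which is the wave that the backward move skips. Conversely, a trace that uses this edge in the skipped wave does so at time $t$ and in the opposite direction. So (c) says exactly that there is no edge conflict. ∎

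**Algorithm.** A *state at $\varphi$* is a partial function $\sigma$ that assigns a jump spanning $\varphi$ to at most $w$ agents, each with $a_i\le\varphi$. There are at most
$$S=(5Nn+1)^w$$
states at each $\varphi$.

A state $\sigma$ at $\varphi-1$ divides the agents with $a_i\le\varphi$ into three classes.

- Agent $i$ is *finished* if $a_i<\varphi$ and $i\notin\operatorname{dom}\sigma$.
- It is *skipping* if the head of $\sigma(i)$ is in wave $\varphi+1$.
- It is *visiting* if $a_i=\varphi$ or the head of $\sigma(i)$ is in wave $\varphi$. Its *entry* is $s_i$ in the first case, and the cell of that head in the second.

A state $\sigma'$ at $\varphi$ is *compatible* with $\sigma$ if two conditions hold.

**(C1)** No finished agent is in $\operatorname{dom}\sigma'$. Each skipping agent has $\sigma'(i)=\sigma(i)$. For each visiting agent in $\operatorname{dom}\sigma'$, the tail of $\sigma'(i)$ is in wave $\varphi$.

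The *exit* of a visiting agent is the cell of this tail if $i\in\operatorname{dom}\sigma'$, and $g_i$ otherwise.

**(C2)** The entries of the visiting agents can be joined to their exits by pairwise vertex-disjoint forward paths. These paths must avoid the targets of the finished agents and the edges used by the jumps of the skipping agents.

At most $w$ visiting agents come from $\operatorname{dom}\sigma$. All the others enter on level $-\varphi$. Thus Lemma 4 tests (C2) and finds the paths.

Form a layered directed graph whose vertices are the states at $\varphi=-n-1,\dots,S$. Its arcs join compatible states in consecutive layers. On an arc into layer $\varphi$, each visiting agent $i\notin\operatorname{dom}\sigma'$ *arrives* at time $\varphi+h(g_i)$. The cost of the arc is the sum of these arrival times.

The algorithm finds a cheapest path from the empty state in the first layer to the empty state in the last layer. It outputs the corresponding traces and jumps. For makespan, sums are replaced by maxima, both within arcs and along the path.

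**Correctness.** We first relate sequences of states to solutions, and then bound the number of layers needed.

**Lemma 6.** *Let $B\ge-1$. Every solution of width at most $w$ with $\max_i b_i\le B$ gives a sequence of compatible states from the empty state at $-n-1$ to the empty state at $B$. Conversely, every such sequence gives such a solution. Both directions preserve all arrival times.*

*Proof.* Given a solution, let $\sigma_\varphi$ record the jumps that span $\varphi$. Its domain is $\{i:a_i\le\varphi<b_i\}$, which has size at most $w$. The finished agents in wave $\varphi$ are exactly those with $b_i<\varphi$, and the visiting agents are exactly those with a trace in $\varphi$. Condition (C1) follows from the definitions. By Lemma 5, the traces witness (C2).

Conversely, take a compatible sequence and a witness of (C2) for each step. Agent $i$ first visits wave $a_i$, where it enters at $s_i$ at time $0$. By (C1), its witness paths and jumps join into a timed path. The last state is empty, so in some wave the agent is visiting and is absent from the next state. It then exits at $g_i$, at the arrival time charged to that arc. By (C1), it is finished in all later waves.

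The domains of the states are again the sets $\{i:a_i\le\varphi<b_i\}$, so the width is at most $w$. Condition (C2) gives all three conditions of Lemma 5. ∎

**Lemma 7.** *If there is a solution of width at most $w$, then for either objective some best such solution has $\max_i b_i\le S$.*

*Proof.* Among the best solutions of width at most $w$, choose one that minimizes $B=\max_i b_i$. Suppose that $B>S$.

All agents start in negative waves, and every cell gives a node in every wave from $-1$ on. Hence, for $\varphi\ge0$, the states at $\varphi$ and their compatibility with the next layer do not depend on $\varphi$, up to a shift in time.

Among the $B>S$ nonempty states $\sigma_0,\dots,\sigma_{B-1}$, two agree up to a shift. Call them $\sigma_\varphi$ and $\sigma_{\varphi'}$, with $\varphi<\varphi'$. They have the same domain, so no agent arrives between them. Delete the states after $\sigma_\varphi$ up to and including $\sigma_{\varphi'}$, and shift the remaining ones back by $\varphi'-\varphi$.

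The new sequence is compatible. By Lemma 6, it gives a solution of width at most $w$ in which no agent arrives later than before and $B$ is smaller. This is a contradiction. ∎

*Proof of Theorem 3.* Lemmas 6 and 7 show that the algorithm is correct for (i). It performs $O((n+S)S^2)$ compatibility tests, each in time $O(N^{w+1}n)$. Since $N\le n$, the total time is $n^{O(w+1)}$.

For (ii), run the algorithm with $w=\kappa+\delta$. If $\Delta\le\delta$, then by (1) every optimal solution has width at most $w$, so the output is optimal. Otherwise, the algorithm finds either no solution or one with total delay greater than $\delta$. Trying $\delta=0,1,2,\dots$ and using $\kappa\le k$ gives the last statement. ∎

If only down and right moves are allowed, we omit the backward jumps and the proof is unchanged.

## 5 Discussion and Conclusion

Geft's tractable case is the point $k=\Delta=0$. We have shown that flowtime-optimal MAPF on grids is polynomial for all fixed values of $k$ and $\Delta$. It is W[1]-hard in each of the two parameters when the other is zero.

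The results qualify the view that opposing traffic is what makes MAPF hard. A bounded number of agents can cross an arbitrarily large stream without causing NP-hardness at bounded delay. On the other hand, Theorem 1 needs no opposing traffic. Its difficulty comes from the freedom created by a single wait, which lets an agent choose a new place among the agents of the next wave.

Theorem 1 also bears on solver design. Increasing Cost Tree Search guesses each agent's delay and then tests whether the guess can be realized. Our reduction supplies the correct guess along with the instance. So the test alone is W[1]-hard in the total delay, even for two directions. Unless FPT = W[1], better reasoning about which agents must wait cannot by itself give a running time of $f(\Delta)\cdot n^{O(1)}$.

Theorem 3 is a worst-case classification, and we have not tried to minimize the constant in its exponent. Two questions remain for further work. First, our reductions place many agents in a single wave. Is the problem fixed-parameter tractable in $k+\Delta$ when few agents start on each diagonal? Second, our states identify the agents that have finished, and thereby the targets that are blocked. This fails when agents in a team can exchange targets, and we do not know whether Theorem 3 extends to colored MAPF.
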